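# The Price of Keeping the Winner: Sharp Limits for Personalized Alignment against an Incumbent

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to select a response from a pool by asking a consistent user for pairwise comparisons. A common design keeps each winner on screen and uses embeddings to choose its next challenger. We determine how much the embeddings can help in this design, for a linear utility and $N$ random unit embeddings in $\mathbb R^d$ with $\ln N\le d^\gamma$, $\gamma<1/2$. After $T$ comparisons, the optimal win-rate is asymptotically that of the best of

$$N\,\Phi\Big(\Phi^{-1}(T/N)+(1+o(1))\sqrt{2\ln^3T/d}\Big)$$

independent responses, where $\Phi$ is the standard normal distribution function. Embeddings therefore give no first-order advantage over a blind scan until $\ln N$ reaches order $d^{1/3}$. Throughout the range, coming within a constant factor of the oracle's probability of losing takes $N^{1-o(1)}$ comparisons, whereas $O(d\ln N)$ freely chosen pairs suffice. The converse covers all adaptive challenger rules, and a two-phase method attains it.

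## 1 Introduction

Inference-time personalization can be posed as selection: a model generates a pool of responses, and the user compares some of them. Pădurean et al. [1] proposed UserAlign for this task. It treats the answers as noise-free, cuts down a set of plausible linear utilities, and compares its current favorite with an optimistic challenger. In the session shown in their Figure 1, every comparison after the first contains the preceding winner.

Keeping the winner is attractive because the user always sees their best response so far. It also needs no embeddings: a blind scan returns the best of $T+1$ responses. The guarantees in [1] concern a variant designed for noisy feedback and do not compare it with this scan. This leads to our question: *If the winner of each comparison stays, how much can the embeddings improve on a blind scan?*

We answer it for isotropic random pools. The obstacle is that a good incumbent seldom loses. Until the incumbent is about as good as the budget permits, any challenger rule produces at most about $\ln T$ changes of incumbent. The times of these changes can be described with about $\frac12\ln^2T$ nats. Our contributions are as follows.

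- We formalize winner-stays methods and express their win-rate as an effective sample size. (Section 3)
- We find the optimal trade-off between win-rate and comparisons, including the constant in the displayed formula. It has a transition at $\ln N\asymp d^{1/3}$. (Section 4)
- We derive a superpolynomial separation from freely chosen pairs. We also show that UserAlign with a large norm bound obeys the converse on a range of pool sizes. (Section 5)

## 2 Related Work

**Table 1:** The closest lines of work.

| Work | Comparisons | Features | Type of result |
|---|---|---|---|
| UserAlign [1] | Favorite against challenger | Yes | Upper bound for a noisy variant |
| Active ranking and optimization [2–5] | Freely chosen | Yes | Query bounds using inferred comparisons |
| Winner Stays [6] | Incumbent against challenger | No | Regret upper bounds |
| Elitist black-box search [7] | Best so far against offspring | Bit strings | Lower bounds with restricted memory |
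| This paper | Winner against challenger | Yes | Matching bounds with unrestricted memory |

When pairs are unrestricted, geometry can replace most comparisons. Jamieson and Nowak [2] rank embedded items with $O(d\log N)$ queries on average. The inference-dimension method of Kane et al. [3] gives worst-case bounds, and related results for finding a best item appear in [4, 5]. Our unrestricted benchmark is in this spirit and uses the standard averaging estimator [8].

We take the name *winner stays* from Chen and Frazier [6], who study noisy duels without features. Doerr and Lengler [7] show that elitism can be exponentially costly on specially built objectives when memory is restricted. Our objective is linear, and the method may remember everything.

Several ideas in the proofs are classical. They include the theory of records of independent samples [9], Gaussian integration by parts [10], and union bounds over short transcripts [11]. The curve $\alpha\mapsto\Phi(\Phi^{-1}(\alpha)+\kappa)$ is the Neyman–Pearson power curve for a Gaussian shift. The main new step is to control the records of an *adaptively ordered* pool, whose utilities are linearly dependent when $N>d$. We know of no earlier sharp bound for this problem.

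## 3 Problem Formulation

**System-user interaction.** Fix a prompt. The $N$ responses have embeddings $x_1,\dots,x_N$, drawn independently and uniformly from the unit sphere of $\mathbb R^d$. The system sees all of them. The user has an independent hidden vector $\theta\sim\mathcal N(0,I_d)$ and always prefers the response with the larger utility $u_i=\langle\theta,x_i\rangle$. Only the direction of $\theta$ affects the answers.

A *winner-stays method* is any possibly randomized instance of Algorithm 1. A win by the challenger is an *upset*.

> **Algorithm 1: Winner-Stays Interaction**
> 1. Choose an initial incumbent from the pool.
> 2. For $t=1,\dots,T$, choose a new challenger $y_t$ using the embeddings and all earlier answers. Show it with the incumbent. The preferred response becomes the incumbent.
> 3. Output the incumbent.

Requiring new challengers loses nothing, since every other displayed response is already known to be worse than the incumbent. A method that wants to output a different response can do at least as well with one more comparison.

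**Objective.** Following [1], we measure the win-rate against a baseline response. Here the baseline has a fresh uniform embedding, and the win-rate averages over all randomness. Define the *effective sample size*

$$n_{\rm eff}=\frac1{1-\text{win-rate}}.$$

The best of $m$ independent responses has $n_{\rm eff}=m+1$. Thus a blind scan has $n_{\rm eff}=T+2$, and an oracle that knows $\theta$ has $n_{\rm eff}=N+1$.

## 4 Methodology

**Preliminaries.** All limits are taken with

$$d\to\infty,\qquad T\to\infty,\qquad T<N,\qquad \ln N\le d^\gamma\ \text{ for a fixed }\gamma<\tfrac12 .$$

The budget $T$ may grow arbitrarily slowly. For $c\ge0$, put

$$\kappa=\sqrt{2\ln^3T/d},\qquad n(c)=N\,\Phi\big(\Phi^{-1}(T/N)+c\kappa\big).$$

### 4.1 The RecordAlign Method

In a blind scan, the winner of the $j$-th upset has utility about $\sqrt{2j}$. Algorithm 2 uses these values as weights to estimate the direction of $\theta$. The estimate reaches a cosine of about $\ln T/\sqrt d$ with $\theta$.

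> **Algorithm 2: RecordAlign**
> 1. Scan the first $T_1+1$ responses in order, where $T_1=\lceil T/\ln T\rceil$. Let $r_1,\dots,r_J$ be the winners of the upsets.
> 2. Set $w=\sum_{1\le j\le\min(J,\ln T)}\sqrt j\,x_{r_j}$.
> 3. Challenge with the $T-T_1$ remaining responses that have the largest $\langle w,x_i\rangle$, and output the incumbent.

### 4.2 Theoretical Analysis

The next two theorems determine the optimal trade-off. All proofs are in Appendix B.

**Theorem 1.** *For every fixed $\eta\in(0,1)$, RecordAlign has $n_{\rm eff}\ge(1-o(1))\,n(1-\eta)$.*

**Theorem 2.** *For every fixed $\eta>0$, every winner-stays method has $n_{\rm eff}\le(1+o(1))\,n(1+\eta)$, uniformly over methods.*

They locate the point at which embeddings begin to help.

**Corollary 1.** *If $\ln^3T\cdot\ln N=o(d)$, every winner-stays method has $n_{\rm eff}\le(1+o(1))T$. Moreover, let $T_{1/2}$ be the least budget with which some winner-stays method has $n_{\rm eff}\ge N/2$. Then*

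$$T_{1/2}=\begin{cases}\big(\Phi(-\sqrt{2\lambda})+o(1)\big)N&\text{if }\ln^3N/d\to\lambda\in[0,\infty),\\[2pt] N\exp\big(-(1+o(1))\ln^3N/d\big)&\text{if }\ln^3N/d\to\infty.\end{cases}$$

## 5 Analytical Evaluation

We now compare this optimum with two other methods. Both comparisons are mathematical, and we report no experiments.

**Freely chosen pairs.** A system may first compare disjoint pairs and start keeping winners only afterwards.

**Proposition 1.** *If $N/(d\ln N)\to\infty$, such a method attains $n_{\rm eff}=(1-o(1))N$ with $O(d\ln N)$ comparisons.*

For $N=d^{10}$, reaching $n_{\rm eff}\ge N/2$ therefore takes $O(d\ln d)$ free comparisons but $(\frac12+o(1))d^{10}$ winner-stays comparisons. For $N=\lfloor e^{d^\gamma}\rfloor$ with $0<\gamma<1/2$, the counts are $O(d^{1+\gamma})$ and $e^{(1-o(1))d^\gamma}$.

**UserAlign.** The method of [1] minimizes the logistic loss of the observed comparisons over $\|\theta\|\le S$. Its favorite maximizes the fitted utility. Its challenger has the largest possible advantage over the favorite, among parameters of nearly minimal loss that agree with all answers. It stops when this advantage is at most a nonnegative threshold. Keeping the winner is not part of this definition, but it follows when $S$ is large.

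**Proposition 2.** *Suppose $\ln^6T\cdot\ln N=o(d)$ and $S/\ln^{5/2}T\to\infty$. Then UserAlign, returning its favorite after at most $T$ comparisons, has $n_{\rm eff}\le(1+o(1))T$.*

## 6 Concluding Discussions

We determined the optimal win-rate of winner-stays methods on isotropic pools. In the range studied, the choice of challengers can improve on a blind scan only by a factor $T^{o(1)}$. An initial phase of disjoint pairs removes this limitation on large pools.

The results have three limitations. First, they are asymptotic and assume isotropic embeddings. Real pools can have clusters and low effective dimension, so our results do not contradict the experiments of [1]. Second, Proposition 2 needs a growing norm bound and does not cover the value $S=3$ used there. Finally, we do not determine the trade-off when $\ln N$ is of order $\sqrt d$ or larger.

## A Table of Contents

- Section B.1 collects notation and standard tools.
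- Section B.2 proves Theorem 1.
- Section B.3 proves Theorem 2.
- Section B.4 proves Corollary 1 and Propositions 1 and 2.

## B Proofs

### B.1 Notation and Tools

We write "w.h.p." for "with probability $1-o(1)$". Put $Q=1-\Phi$ and

$$\ell=\ln T,\quad L=\ln N,\quad M=\sqrt{2\ell},\quad k=\lceil2\ell\rceil,\quad s=Q^{-1}(T/N).$$

Then $|s|\le\sqrt{2L}$, $\kappa=M\ell/\sqrt d$, and $n(c)=NQ(s-c\kappa)$. For a large absolute constant $C_0$, put

$$\mu=C_0\sqrt{L/d},\qquad\delta=\mu\sqrt k=O(d^{\gamma-1/2}).$$

**(F1) Gaussian tails.** The function $Q$ is log-concave, and its hazard rate at $t$ lies between $t$ and $|t|+1$. Hence, for $b\ge0$,

$$Q(t+b)\le Q(t)e^{-tb},\qquad Q(t-b)\le Q(t)e^{(|t|+1)b}.$$

In particular, $T\le n(c)\le Te^{c\kappa(|s|+1)}=T^{1+o(1)}$ for fixed $c$. Also, $\alpha\mapsto Q(Q^{-1}(\alpha)-b)$ is concave and vanishes at $0$.

**(F2) Planar marginals.** If $x$ is uniform on the sphere, two coordinates of $\sqrt d\,x$ have density $\frac{d-2}{2\pi d}(1-r^2/d)_+^{(d-4)/2}$ at radius $r$. Its ratio to the standard Gaussian density is at most $1+o(1)$ everywhere, and is $1+o(1)$ for $r^2\le10L$. So a planar event of Gaussian probability $p$ has spherical probability between $(1-o(1))p-N^{-5}$ and $(1+o(1))p$.

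Let $F$ be the upper tail of one such coordinate. Given $\theta$, the normalized utilities $\tilde u_i=\sqrt d\,u_i/\|\theta\|$ are independent with tail $F$. Also $1/n_{\rm eff}=\mathbb EY$, where $Y=F(\tilde u_{\rm output})$.

**(F3) Regular pools.** With probability $1-O(1/N)$, the following hold:

$$\Big|\,\big\|\textstyle\sum_ia_ix_i\big\|-\|a\|_2\Big|\le\mu\|a\|_1\quad\text{for all }a\in\mathbb R^N,\tag{1}$$

$$\#\{i:x_i\in A\}\le(1+1/d)\,N\,\mathbb P(x\in A)+d^3\quad\text{for every intersection $A$ of two halfspaces}.\tag{2}$$

For Gaussian vectors with covariance $I/d$, (1) is [12, Theorem 1.4] applied to the $\ell_1$ ball. Normalizing the vectors changes only $C_0$. The relative VC inequality [13, Theorem 5.1] shows that each count in (2) exceeds its mean by at most $O(\sqrt{dL\cdot\text{count}})$, which gives (2). Note that (1) implies $|\langle x_i,x_j\rangle|\le3\mu$ for $i\ne j$.

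**(F4) Concentration [14].** Each tail of a $\Lambda$-Lipschitz function of $\theta$, at distance $t$ from its mean, is at most $e^{-t^2/(2\Lambda^2)}$. On the sphere, the angular $t$-neighborhood of a set of measure at least $1/2$ has measure at least $1-e^{-(d-2)t^2/2}$.

**(F5) Conditioning on a convex set.** Condition $\theta$ on a convex set $C$ of Gaussian measure $\mathbb P(C)>0$. Its mean $m$ satisfies $\|m\|^2\le2\ln(1/\mathbb P(C))$, by Jensen's inequality applied to $e^{\langle m,\theta\rangle}$. By [15, 16], its projection $X$ on a unit vector has the law of $\psi(Z)$, where $Z$ is standard normal and $\psi$ is nondecreasing and $1$-Lipschitz. Consequently:

- (a) $\mathbb P(X>\mathbb EX+t)\le e^{-t^2/2}$ for $t\ge0$.
- (b) If $\mathbb P(X>t)=Q(\zeta)$, then $\mathbb P(X>t+b)\le Q(\zeta+b)$ for $b\ge0$.
- (c) $\mathbb P(X>\mathbb EX+t)\le(1+o(1))Q(t)$ as $t\to\infty$.

For (c), write the probability as $Q(\zeta)$. Then $t=\mathbb E[\psi(\zeta)-\psi(Z)]\le\mathbb E(\zeta-Z)^+$, which forces $\zeta\ge t-o(1/t)$.

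**(F6) Survival.** Suppose adapted events $A_t$ have conditional probabilities $\pi_t$ that are uniformly $o(1)$, and $\sum_t\pi_t\le z+o(1)$ w.h.p. Then none occurs with probability at least $e^{-z}-o(1)$. To see this, stop the mean-one martingale $\prod_t(1-\mathbf 1_{A_t})/(1-\pi_t)$ just before the sum exceeds its bound.

**Lemma 1.** *Let $U,Z$ be jointly Gaussian standard variables with correlation $0\le r=O(\ell/\sqrt d)$. If $v=\Theta(M)$ and $|s'|=O(\sqrt L)$, then*

$$\mathbb P(Z>s'\mid U>v)=(1+o(1))\,Q\big(s'-rv+o(\kappa)\big).$$

**Proof of Lemma 1.** Given $U=v+b$, the probability is $Q\big((s'-rv-rb)/\sqrt{1-r^2}\big)$. At $b=0$ the argument is $s'-rv+O(r^2\sqrt L)$, and $r^2\sqrt L=o(\kappa)$. By (F1), taking $b>0$ increases the value by a factor at most $e^{O(r\sqrt L)b}$. Finally, $r\sqrt L=o(v)$, and given $U>v$ the excess $U-v$ is stochastically smaller than an exponential variable of rate $v$. ∎

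### B.2 Achievability

**Proof of Theorem 1.** Condition on $\theta$. Write $n=n(1-\eta)$, and fix $\xi>0$ small relative to $\eta$.

*First phase.* Let $\tilde U_0<\tilde U_1<\cdots$ be the records of the normalized utilities, extended to an infinite independent sequence. Then $-\ln F(\tilde U_j)$ is a sum of $j+1$ independent unit exponentials [9]. By Chernoff bounds and (F2), the following hold outside an event of probability $T^{-\Omega(1)}$:

- $\tilde U_0\ge-M$, and $\tilde U_j\ge(1-\xi)\sqrt{2j}$ for $\xi\ell\le j\le\ell$.
- $F(\tilde U_{\lfloor(1-\xi)\ell\rfloor})\ge T^{-1+\xi/2}$.
- The first phase contains a response with $F(\tilde u_i)\le T^{-1+\xi/4}$.

The last two statements give $J\ge(1-\xi)\ell$. Therefore

$$\sqrt d\,\langle w,\theta\rangle/\|\theta\|=\sum_{1\le j\le\min(J,\ell)}\sqrt j\,\tilde U_j\ge(1-O(\xi))\,\ell^2/\sqrt2 .$$

By (1), $\|w\|\le(1+o(1))\ell/\sqrt2$. So, outside an event of probability $T^{-\Omega(1)}$, the cosine between $w$ and $\theta$ is at least $(1-O(\xi))\ell/\sqrt d$.

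*Second phase.* Condition on a first phase with this property. The other $N'=N-T_1-1$ embeddings are still independent and uniform. Give them scores $\sqrt d\,\langle w,x_i\rangle/\|w\|$, and define $s'$ by

$$N'F(s')=(1-T^{-1/3})(T-T_1).$$

With probability $1-e^{-\Omega(T^{1/3})}$, every response scoring above $s'$ is displayed. Also $Q(s')\ge(1-o(1))T/N$.

Let $N^{-2}\le y\le T^{-1+\xi}$, so that $F^{-1}(y)\ge(1-\xi)M$. The conditional probability in Lemma 1 is increasing in $v$ and, by Slepian's inequality, in $r$. By that lemma, (F2), and the concavity in (F1), each remaining response has score above $s'$ and $F(\tilde u_i)\le y$ with probability at least $(1-o(1))yn/N$. Hence no such response exists with probability at most $e^{-(1-o(1))ny}$.

Integrating over this range of $y$ contributes at most $(1+o(1))/n$ to $\mathbb EY$. Smaller $y$ contribute at most $N^{-2}$. Larger $y$ contribute at most $e^{-T_1T^{-1+\xi}}$, by the first phase alone.

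The first phase also gives $\mathbb EY^2\le2/T_1^2$. By Cauchy–Schwarz, the excluded events contribute $T^{-\Omega(1)}/T_1$, which is $o(1/n)$ because $n=T^{1+o(1)}$. ∎

### B.3 The Converse

Fix $\eta\in(0,1/2)$ and $z>0$. Put $n=n(1+3\eta)$ and define $v$ by $nQ(v)=z$, so that $v=(1+o(1))M$. The *hit* is the first display of a response with utility above $v$. If there is no hit, "before the hit" and "up to the hit" mean the whole run.

Fix a pool satisfying (1) and (2), and fix the method's random bits. The set of upset times then determines the transcript. We prove, uniformly over these choices, that

$$\mathbb P(\text{no hit, and fewer than $k$ upsets})\ge e^{-z}-o(1).\tag{3}$$

**Proof Sketch of Theorem 2.**

- Lemmas 2 and 3 show that no challenger rule can make the incumbent climb in unusually small steps.
- Lemmas 4 and 5 deduce that only about $e^{\ell^2/2}$ transcripts matter.
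- Lemma 6 bounds the number of challengers above a level slightly below $v$, for all these transcripts at once.
- The full proof transfers this count to the level $v$.

For Lemmas 2 and 3, stop the run at time $T$ or at its $k$-th upset. Let $J\le k$ be the number of upsets and $r_0,\dots,r_J$ the successive incumbents. Put $U_j=u_{r_j}$ and $D_j=U_j-U_{j-1}$. Let $\mathcal F$ be generated by the transcript and $U_0,\dots,U_J$.

We have $u\sim\mathcal N(0,G)$, where $G$ is the Gram matrix of the pool. In arguments that use only (1), we may assume $G$ is invertible. Indeed, $(1-\nu)G+\nu I$ is the Gram matrix of unit vectors in a larger space and still satisfies (1). Keep the same decision tree and let $\nu\downarrow0$. Under the natural coupling, the utilities and transcripts converge almost surely, so the probability bounds in Lemma 3 and (3) pass to the limit.

**Lemma 2.** *Let $\sigma=G^{-1}u$ and $a=\mathbb E[\sigma\mid\mathcal F]$. Then*

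$$\mathbb E\|a\|_1=O(\ell^{3/2}),\qquad\mathbb E\sum_{j=1}^J|a_{r_j}-U_j|=O(\delta\ell^{3/2}),\qquad\mathbb E(U_J-U_0)=O(\ell).$$

**Proof of Lemma 2.** The density $f$ of $u$ satisfies $\sigma_if=-\partial_if$. Fix a transcript and all coordinates except $u_i$. If $i$ was never displayed, the transcript does not restrict $u_i$, and integration gives $a_i=0$. If $i$ was displayed but was never an incumbent, the transcript only bounds $u_i$ from above, and integration gives $a_i\le0$.

Thus $a$ has at most $k+1$ positive coordinates. Since $\mathbb Ea=0$,

$$\mathbb E\|a\|_1=2\,\mathbb E\|a^+\|_1\le2\sqrt{k+1}\,\mathbb E\|a\|_2 .$$

For the norm $\|a\|_*=\|a\|_2+\|a\|_1/\sqrt k$, this gives $\mathbb E\|a\|_*\le4\,\mathbb E\|a\|_2$.

Let $W$ be the largest $\|u_B\|_2$ over sets $B$ of at most $k$ displayed responses. Across all transcripts there are at most $(T+2)^{2k}$ such sets. Each $\|u_B\|_2$ has mean at most $\sqrt k$ and is $(1+\delta)$-Lipschitz in $\theta$ by (1). So (F4) gives $\mathbb EW=O(\ell)$. The third claim follows because $U_J-U_0\le2W$.

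Now $Ga=\mathbb E[u\mid\mathcal F]$. Separate the $k$ displayed coordinates of $Ga$ that are largest in absolute value from the rest. This gives

$$a^\top Ga\le\|a\|_*\,\mathbb E[W\mid\mathcal F].$$

By (1), $\|a\|_2\le\sqrt{a^\top Ga}+\delta\|a\|_*$. Hence

$$\mathbb E\|a\|_*\le4\sqrt{\mathbb E\|a\|_*\,\mathbb EW}+4\delta\,\mathbb E\|a\|_* .$$

So $\mathbb E\|a\|_*=O(\ell)$, which proves the first claim.

Finally, (1) gives $|b^\top(G-I)b|\le3\delta\|b\|_*^2$ for all $b$. Polarization gives $|b^\top(G-I)a|\le6\delta\|a\|_*\|b\|_*$. Take $b$ to be a sign vector supported on $r_1,\dots,r_J$, so that $\|b\|_*\le2\sqrt k$. Since $(Ga)_{r_j}=U_j$, the second claim follows. ∎

**Lemma 3.** *W.h.p., simultaneously for all $0\le i\le j\le J$ with $U_j\le2M$,*

$$j-i\le\tfrac12\big((U_j^+)^2-(U_i^+)^2\big)+o(\ell).$$

**Proof of Lemma 3.** Put $A=\min(\delta^{-1/2},\ell^{1/4})$ and $h=A/M$. Let $\mathcal F_j$ record the transcript and the incumbents' utilities up to the $j$-th upset, or to the end of the run if $J<j$.

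Fix a transcript ending with the $j$-th upset. It restricts the last challenger's utility only through $D_j>0$. Integration by parts in that coordinate has no boundary term, because $\min(D_j,h)$ vanishes at $D_j=0$. Summing over transcripts gives

$$\mathbb E\Big[\mathbf 1_{J\ge j}\big(\mathbf 1_{D_j<h}-\sigma_{r_j}\min(D_j,h)\big)\,\Big|\,\mathcal F_{j-1}\Big]=0.$$

We may replace $\sigma_{r_j}$ by $a_{r_j}$, since everything else is $\mathcal F$-measurable. Define

$$Z_j=\mathbf 1_{J\ge j,\ U_{j-1}\le2M}\big(\mathbf 1_{D_j<h}-U_{j-1}^+\min(D_j,h)\big).$$

As $a_{r_j}-U_{j-1}^+\le|a_{r_j}-U_j|+D_j$, Lemma 2 yields

$$\mathbb E\sum_{j\le k}\big(\mathbb E[Z_j\mid\mathcal F_{j-1}]\big)^+=O\big(h(\delta\ell^{3/2}+\ell)\big)=o(\ell).$$

Also $|Z_j|\le1+2A$ and $A\sqrt k=o(\ell)$. By Markov's and Doob's inequalities, w.h.p. every sum of consecutive $Z_j$ is at most $o(\ell)$.

For $i<l\le j$ we have $1\le Z_l+\mathbf 1_{D_l\ge h}+U_{l-1}^+D_l$. W.h.p. $U_0\ge-M$, so the middle terms sum to at most $3M/h=o(\ell)$. The last terms sum to at most $\int_{U_i}^{U_j}t^+\,dt$. ∎

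**Lemma 4.** *Fix $\beta\in(0,1]$. W.h.p., if the first $\lceil T^\beta\rceil$ comparisons contain at most $k$ upsets, the incumbent after them has utility at least $(\sqrt\beta-o(1))M$.*

**Proof of Lemma 4.** Fix a set of $\lceil T^\beta\rceil$ responses and split it into $k^2$ nearly equal groups. Let $g(\theta)$ be the average of the groups' maximum utilities. Correlations are at most $3\mu$, so the Sudakov–Fernique inequality gives $\mathbb Eg\ge(\sqrt\beta-o(1))M$.

By (1), $g$ has Lipschitz constant at most $1/k+\mu=o(k^{-1/2})$. For fixed $\xi>0$, (F4) gives $\mathbb P(g<\mathbb Eg-\xi M)\le e^{-\omega(k\ell)}$. A union bound over the at most $(T+1)^k$ possible sets of challengers finishes the proof. ∎

**Lemma 5.** *W.h.p., at most $(1+o(1))\ell$ upsets occur before the hit. There is also a family $\mathcal B$ of at most $(k+1)e^{(1+\eta)^2\ell^2/2}$ sets of $T$ responses, independent of $\theta$, such that w.h.p. one member contains all challengers up to and including the hit.*

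**Proof of Lemma 5.** Before the hit, incumbents have utility at most $v$. Lemma 3 with $i=0$ gives the first claim.

For fixed $\beta$, Lemmas 3 and 4 show that at most $(1-\beta+o(1))\ell$ upsets occur after time $\lceil T^\beta\rceil$ and before the hit. Apply this on a finite grid of mesh $\eta/3$. W.h.p., for every $t$, at most $(1+\eta)\ell-\ln t$ upsets occur from time $t$ onward and before the hit.

So the $i$-th last of these upsets occurs by time $e^{(1+\eta)\ell-i}$. For each $j\le k$, the number of sets of $j$ times with this property is at most

$$\prod_{i\le j}e^{(1+\eta)\ell-i}\le e^{(1+\eta)^2\ell^2/2}.$$

For each such set, run the decision tree for $T$ steps with upsets at exactly those times, and put its set of challengers in $\mathcal B$. ∎

When $\ell>d^{1/10}$, every power of $d$ is $T^{o(1)}$. In that case define $v_0$ by $nQ(v_0)=d^4$. Then $v_0=(1+o(1))M$.

**Lemma 6.** *If $\ell>d^{1/10}$, then w.h.p. every $B\in\mathcal B$ contains at most $(1+o(1))d^4$ responses with utility above $v_0$.*

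**Proof of Lemma 6.** Put $v_1=v_0(1-d^{-1/2}\ln d)$. By concentration of $\|\theta\|$, w.h.p. $u_i>v_0$ implies $\tilde u_i>v_1$. By (F1), $Q(v_1)=(1+o(1))Q(v_0)$.

Set $\rho=(1+2\eta)\ell/\sqrt d$ and define $v'$ by $v'\cos\rho+s\sin\rho=v_1$. Call a unit vector $e$ *typical* for $B$ if

$$\#\{i\in B:\sqrt d\,\langle e,x_i\rangle>v'\}\le(1+1/\ell)\,TF(v').$$

By Markov's inequality, typical vectors have measure at least $1/(\ell+1)$. Two applications of (F4) show that $\theta$ is within angle $\rho$ of a typical vector, except with probability $e^{-(1+2\eta-o(1))^2\ell^2/2}$. By the bound on $|\mathcal B|$, w.h.p. this holds for every $B\in\mathcal B$.

Fix $B$ and such a vector $e$. Let $U',Z$ be independent standard normals, and put $U=U'\cos\rho+Z\sin\rho$. Split the responses according to whether $\sqrt d\,\langle e,x_i\rangle>v'$. Typicality, (2), and (F2) give

$$\#\{i\in B:\tilde u_i>v_1\}\le(1+o(1))\Big[TQ(v')+N\,\mathbb P(U>v_1,\ U'\le v')\Big]+d^3 .$$

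Here Slepian's inequality lets us increase the angle to exactly $\rho$.

Since $T=NQ(s)$, we have $TQ(v')=N\,\mathbb P(Z>s,\ U'>v')$. By the choice of $v'$, the events $\{Z>s,U'>v'\}$ and $\{U>v_1,U'\le v'\}$ partition $\{U>v_1,Z>s\}$. By Lemma 1, the bracket therefore equals

$$(1+o(1))\,NQ(v_1)\,Q\big(s-(1+2\eta+o(1))\kappa\big)\le(1+o(1))\,nQ(v_0).\qquad∎$$

**Full Proof of Theorem 2.** We prove (3) in two cases. By Lemma 5, it suffices to bound the probability of no hit.

**Case 1: $\ell\le d^{1/10}$.** This case uses only (1), so assume $G$ is invertible. Let $H_t$ record the first $t$ answers and whether the hit has occurred, frozen at the hit or the $k$-th upset. This history is $\mathcal F$-measurable. By Lemma 2 and Doob's inequality, the martingale $a^{(t)}=\mathbb E[\sigma\mid H_t]$ satisfies $\max_t\|a^{(t)}\|_1\le\ell^2$ w.h.p.

As in Lemma 2, the new challenger has $a^{(t-1)}_{y_t}=0$. So while $\|a^{(t-1)}\|_1\le\ell^2$,

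$$\big|\mathbb E[u_{y_t}\mid H_{t-1}]\big|=\big|(Ga^{(t-1)})_{y_t}\big|\le3\mu\ell^2=o(1/M).$$

The history restricts $\theta$ to a convex set. By (F5c) and (F1), the conditional probability of a hit at such a step is at most $(1+o(1))Q(v)\le(1+o(1))z/T$. Now (F6) and Lemma 5 give (3).

**Case 2: $\ell>d^{1/10}$.** We proceed in four steps.

*Step 1: from counts to conditional probabilities.* For the analysis only, inspect each comparison independently with probability $p=\ell/d^4$. An inspected comparison raises a *flag* if its challenger has utility above $v_0$.

Let $H_t$ record the inspection coins, answers, and flags up to time $t$, and whether the hit has occurred. Before the hit, the posterior of $\theta$ is the Gaussian conditioned on a convex set $C_t$. Call $H_t$ *live* if it has no hit, fewer than $k$ upsets, fewer than $k$ flags, and $\mathbb P(C_t)\ge e^{-5\ell^2}$. Step $t$ is live if $H_{t-1}$ is live.

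The coins are independent of the run. So by Lemmas 5 and 6, w.h.p. at most $(1+o(1))\ell$ flags occur up to and including the hit. Given the coins, there are at most $(T+1)^{2k+1}=e^{(4+o(1))\ell^2}$ hit-free histories with fewer than $k$ upsets and fewer than $k$ flags. Each occurs with probability $\mathbb P(C_t)$. Thus w.h.p. every history before the hit is live.

Put $q_t=\mathbb P(u_{y_t}>v_0\mid H_{t-1})$. The number of flags at live steps, minus $p\sum_{t\text{ live}}q_t$, has mean zero and variance at most $k$. Therefore, w.h.p.,

$$\sum_{t\text{ live}}q_t\le(1+o(1))d^4.\tag{4}$$

*Step 2: watch lists.* A live history is a *checkpoint* if $t=0$, or if $\mathbb P(C_t)$ is less than half its value at the preceding checkpoint. A run has $O(\ell^2)$ checkpoints. At every live history, the posterior is at most twice the posterior at the latest checkpoint.

Put $\varepsilon=1/\ln^2d$. The *watch list* of a checkpoint with posterior mean $m$ is $\{i:\langle m,x_i\rangle>\varepsilon M\}$. It stays in force until the next checkpoint. By (F5), $\|m\|=O(\ell)$. If the list has $b$ members, (1) gives

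$$b\,\varepsilon M\le\|m\|(\sqrt b+\mu b).$$

Since $\mu\|m\|=O(\delta M)=o(\varepsilon M)$, we get $b=O(\ell/\varepsilon^2)\le d$. The first list is empty, because $\mathbb P(C_0)=1-o(1)$.

At a live history $H$, (F5a) gives, for distinct unlisted $i,j$ and $y\ge2\varepsilon M$,

$$\mathbb P(u_i>y\mid H)\le2e^{-(y-\varepsilon M)^2/2},\qquad\mathbb P(u_i+u_j>y\mid H)\le2e^{-(y-2\varepsilon M)^2/(4+o(1))}.\tag{5}$$

*Step 3: w.h.p. no watch list contains a response with utility above $v$.* Condition on the coins. Call a live step *bad* if it adds such a response to the list. A history has at most four live continuations. So, given $H_{t-1}$, at most $4d$ currently unlisted candidates could make step $t$ bad. We may exclude $y_t$ from them, since a live continuation has $u_{y_t}\le v$.

The *quiet* continuation is the one with no upset and no flag. Call a live step *special* if any of the following holds:

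- $t\le\lceil\sqrt T\rceil$;
- its challenger is listed;
- its quiet continuation would be a checkpoint.

This is determined before the answer. There are $O(d\ell^2)$ steps of the second kind, because challengers are distinct. Each step of the third kind produces a checkpoint, an upset, or a flag, so there are $O(\ell^2)$ of them. Hence a run has at most $2\sqrt T$ special steps. By (5), each is bad with conditional probability at most $T^{-1+o(1)}$.

A bad step that is not special must produce an upset or a flag. On the event of Lemma 4 with $\beta=1/2$, its challenger then has utility above $2M/3$. So $u_{y_t}+u_i>v+2M/3$ for one of the candidates $i$. Both responses are unlisted, and by (5) this has conditional probability at most $T^{-25/18+o(1)}$. Summing over both kinds of step proves the claim.

*Step 4: from $v_0$ to $v$.* Consider a live step with an unlisted challenger, and write $q_t=Q(\zeta_t)$. By (5) and (F1), $\zeta_t\ge v_0-2\varepsilon M$.

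Put $b=v-v_0$. Since $Q(v)/Q(v_0)=z/d^4$, (F1) gives $b=O(\ln d/M)$ and $e^{-(v+1)b}\le z/d^4$. By (F5b), the conditional probability of a hit is at most

$$Q(\zeta_t+b)\le q_te^{-\zeta_tb}\le q_t\,\frac z{d^4}\,e^{(b+1+2\varepsilon M)b}=(1+o(1))\,q_t\,\frac z{d^4}.$$

By (4), these probabilities sum to at most $z+o(1)$ w.h.p. By (F6), no such step is a hit with probability at least $e^{-z}-o(1)$. Any other hit occurs at time $0$, at a step that is not live, or with a listed challenger. Each of these has probability $o(1)$. This proves (3).

**Conclusion.** If there is no hit and $\|\theta\|/\sqrt d\ge1-d^{-1/2}\ln d$, then (F1) and (F2) give $Y\ge(1-o(1))z/n$. The norm condition holds w.h.p., as do (1) and (2). Since $z$ is arbitrary, Fatou's lemma gives

$$\liminf\,n\,\mathbb EY\ge\int_0^\infty e^{-z}\,dz=1 .$$

As $\eta$ is arbitrary, the theorem follows. ∎

### B.4 Consequences

**Proof of Corollary 1.** If $\ell^3L=o(d)$, then $\kappa(|s|+1)\to0$, and (F1) gives $n(c)=(1+o(1))T$.

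For the remaining claims, note that the optimal $n_{\rm eff}$ is nondecreasing in $T$. If $L^3/d\to\lambda$ and $T=\lceil\alpha N\rceil$ with fixed $\alpha\in(0,1)$, Theorems 1 and 2 show that the optimal $n_{\rm eff}/N$ tends to $\Phi(\Phi^{-1}(\alpha)+\sqrt{2\lambda})$. This crosses $1/2$ at $\alpha=\Phi(-\sqrt{2\lambda})$.

If $L^3/d\to\infty$, take $T=\lceil Ne^{-bL^3/d}\rceil$ with fixed $b>0$. Then $\ell/L\to1$ and $s=(\sqrt b+o(1))\kappa$. The optimal $n_{\rm eff}/N$ tends to $1$ for $b<1$ and to $0$ for $b>1$. ∎

**Proof of Proposition 1.** Compare $m=\lceil dL\rceil$ disjoint pairs, and let $w$ be the sum of the winners' embeddings minus the losers' embeddings. Then scan the $m$ responses with the largest $\langle w,x_i\rangle$ among the other $N'=N-2m$.

Except with probability $e^{-\Omega(d)}$, the component of $w$ along $\theta$ is $\Omega(m/\sqrt d)$ and the orthogonal component has norm $O(\sqrt m)$. The first bound is a Chernoff bound. The second holds because, given $\theta$ and the utilities, that component is a sum of $2m$ independent spherically symmetric vectors of norm at most $1$. So the cosine $r$ between $w$ and $\theta$ is positive, with $1-r^2=O(1/L)$.

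Define $s'$ and $v_*$ by $N'F(s')=m/2$ and $N'F(v_*)=\sqrt m$. Except with probability $e^{-\Omega(m)}$, every response with normalized score above $s'$ is scanned. By (F1) and (F2), $v_*-s'=\Omega(\ln m/\sqrt L)$, so

$$(rv_*-s')/\sqrt{1-r^2}\to\infty .$$

By (F2), for $N^{-2}\le y\le\sqrt m/N'$ we obtain

$$\mathbb P(Y>y)\le e^{-(1-o(1))Ny}+e^{-\Omega(d)} .$$

For larger $y$, use the bound at the endpoint, which is $o(1/N)$ since $\sqrt m/L\to\infty$. Integration gives $\mathbb EY\le(1+o(1))/N$. ∎

**Proof of Proposition 2.** Assume (1), and note that $\mu k^3=o(1)$. Suppose the first $t\ge1$ comparisons followed Algorithm 1 and contained $j<k$ upsets. Let $\Delta_1,\dots,\Delta_t$ be the differences between the winners' and losers' embeddings.

The vector $w=\sum_{i=0}^j(i+1)x_{r_i}$ satisfies $\langle w,\Delta_\tau\rangle\ge1-6\mu k^2\ge1/2$ and $\|w\|\le2k^{3/2}$. So the data have margin at least $g=1/(4k^{3/2})$, and the fitted vector $\hat\theta$ has logistic loss at most $Te^{-Sg}$. Every comparison therefore satisfies

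$$\langle\hat\theta,\Delta_\tau\rangle\ge Sg-\ln(2T)\ge Sg/2 .$$

The norm constraint is active, and the optimality conditions give $\hat\theta=\sum_\tau\alpha_\tau\Delta_\tau$ with $\alpha_\tau\ge0$. Taking the inner product with $\hat\theta$ gives $\sum_\tau\alpha_\tau\le2S/g$. Thus $\hat\theta=\sum_ic_ix_i$, where $c$ is supported on displayed responses, $\sum_ic_i=0$, and $\|c\|_1\le4S/g$.

The fitted utility of response $i$ is then within $12\mu S/g=o(Sg)$ of $c_i$. Undisplayed responses have fitted utility $o(Sg)$, and so does the average of the displayed ones. The last winner exceeds every other displayed response by at least $Sg/2$, so its fitted utility is at least $Sg/4-o(Sg)$. It is therefore UserAlign's favorite.

The vector $\hat\theta$ agrees with all answers, so UserAlign's parameter set is nonempty. On that set, no displayed response has a positive advantage over the last winner. Hence UserAlign either stops or picks a new challenger.

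By induction, UserAlign follows Algorithm 1 until it stops or meets its $k$-th upset. Complete it arbitrarily to a winner-stays method. On the event in (3), UserAlign's output has utility at most $v$. The conclusion of the proof of Theorem 2 now gives $n_{\rm eff}\le(1+o(1))\,n(1+3\eta)=(1+o(1))T$. ∎
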